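# Efficient Estimation of the Maximally Contrasting Feature by a Single Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a treatment on text or images can be summarized by the bounded score whose mean it changes most. Wibisono and Wang (2026) call this score the *maximally contrasting feature* (MCF). Their main estimation result states that an inverse-propensity-weighted estimator of its parameter is asymptotically normal and semiparametrically efficient. Their argument linearizes an estimating equation and needs stochastic equicontinuity of its empirical process. We prove the result by comparing the objective at two points. The key observation is that a bounded gradient process makes the noise in the objective Lipschitz, so it suffices to control that noise at finitely many points by Chebyshev's inequality. The proof uses only part of the stated hypotheses. It also needs no continuity of the gradient, an unstated condition without which the estimating-equation argument can fail.

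## 1 Introduction

A hospital that adopts an AI documentation tool may not know which aspects of its clinical notes will change. The MCF lets the data choose. One fixes a family of note scores $g(y;\beta)\in[0,1]$ and targets the parameter $\beta_0$ whose score has the largest average treatment effect. The estimator $\hat\beta$ maximizes an inverse-propensity-weighted (IPW) estimate of that effect.

Proposition 5 of Wibisono and Wang (2026) describes the precision of the learned score. If the gradient of the effect is estimated efficiently at each fixed parameter, then $\hat\beta$ is efficient too. This is the theorem we reprove.

**Why the estimating equation is difficult.** The usual argument sets the empirical gradient to zero at $\hat\beta$. It must then show that the sampling errors of the gradient at $\hat\beta$ and at $\beta_0$ differ by $o_p(N^{-1/2})$. This requires a modulus of continuity for an empirical process, over a class that changes with the estimated propensity score.

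**A single comparison.** The objective is an integral of its gradient, so it is easier to control. We show only that the sampling error of the gradient is uniformly $O_p(N^{-1/2})$. The rescaled objective is then approximately a quadratic plus a Lipschitz remainder. We compare its value at the estimator with its value at the vertex of the quadratic. This one inequality gives both the rate and the limit.

**Contributions.**

1. We prove the theorem without stochastic equicontinuity of the gradient process. The main tools are a finite net, Chebyshev's inequality, and a reflection argument for random signs.
2. We use the same comparison to differentiate the target parameter, which verifies that the influence function is the efficient one.
3. We show by example that consistency and the estimating equation do not suffice under the stated hypotheses. Maximization has to be used again after consistency.

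### 1.1 Related work

Three lines of work bear on the proof.

**Estimating equations.** The proof of Wibisono and Wang (2026, Appendix E) follows the approach of Huber (1967), in a form close to the sample-splitting lemma of Kennedy, Balakrishnan and Wasserman (2023, Lemma 3 of the arXiv version). It treats the empirical-process remainder by citing Lemma 19.24 of van der Vaart (1998). That lemma concerns random functions that lie in one fixed Donsker class and converge in $L_2$. Here the class varies with the fitted propensity score, and $L_2$ convergence is not assumed. We use neither lemma.

**Quadratic approximation of objectives.** Comparison with the vertex of a quadratic is classical; see Pollard (1985) and van der Vaart (1998, Theorem 5.23). The latter assumes a square-integrable Lipschitz envelope and uses entropy bounds and a separate rate theorem. Our closest model is Hjort and Pollard (1993, Basic Corollary and Theorem 2.1), who use convexity to reduce the problem to a pointwise variance calculation. The MCF objective need not be concave, and we use a Lipschitz bound for the same purpose. The passage from pointwise to uniform convergence under such a bound appears in Newey (1991). Its use to bound the displacement of an optimizer is standard in perturbation analysis (Bonnans and Shapiro, 2000). Our contribution is to combine these devices and obtain their inputs from the stated MCF hypotheses.

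**Weights and influence functions.** We handle estimated weights with symmetrization (Pollard, 1984, Chapter II) and Kahane's contraction principle (Ledoux and Talagrand, 1991, Chapter 4), and include their short classical proofs. The efficient influence function for a fixed treatment contrast is well known; see Hahn (1998).

### 1.2 Organization of the paper

Section 2 states the theorem, the two elementary facts behind it, and the example. Section 3 compares the proofs. The supplementary materials prove all four propositions.

## 2 Efficient estimation of the MCF

### 2.1 Setup, the causal query, and the estimator

**Observed data and potential outcomes.** Let $Z_i=(X_i,A_i,Y_i)$, $i\le N$, be independent draws from $P$. The components are covariates, a binary treatment, and an outcome. Write $e_0(x)=P(A=1\mid X=x)$.

**Assumption 1 (Causal conditions).** The potential outcomes satisfy $Y=Y(A)$ and $\{Y(0),Y(1)\}\perp A\mid X$. For some $\eta>0$, we have $\eta<e_0<1-\eta$.

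**The causal query.** Let $g_\beta(y)=g(y;\beta)\in[0,1]$ be measurable in $y$ and differentiable in $\beta\in\mathbb R^d$, with gradient $\ell_\beta(y)$. Define

$$
w_e=\frac{A}{e(X)}-\frac{1-A}{1-e(X)},\qquad \phi_{\beta,e}=w_e\,\ell_\beta(Y),
$$

and abbreviate $w=w_{e_0}$, $\phi_\beta=\phi_{\beta,e_0}$ and $\tau_\beta=P\phi_\beta$. Assumption 1 gives $E[\mathbf 1\{A=a\}g_\beta(Y)\mid X]=P(A=a\mid X)\,E[g_\beta(Y(a))\mid X]$. Hence

$$
\theta(\beta):=E[g_\beta(Y(1))-g_\beta(Y(0))]=P(wg_\beta).
$$

The target $\beta_0$ maximizes $\theta$ over a set $\Theta$. It is understood to be an interior point, which is the setting in which Wibisono and Wang (2026, Proposition 10) derive their moment condition.

**The IPW estimator.** Split the sample into a fixed number $K$ of folds, with sizes $n_k$ and empirical measures $\mathbb P^{(k)}$. Fold $k$ uses a propensity estimate $\hat e_k$ and the weight $\hat w_k=w_{\hat e_k}$. Set

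$$
\hat\theta(\beta)=\sum_{k=1}^K\frac{n_k}{N}\,\mathbb P^{(k)}(\hat w_kg_\beta),\qquad
\hat\tau_\beta=\nabla\hat\theta(\beta),\qquad
\hat\beta\in\operatorname*{arg\,max}_{\Theta}\hat\theta .
$$

The case $K=1$ covers a separate training sample, and $K\ge2$ covers cross-fitting.

Write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ for the empirical process of $n$ observations. With $\mu_{a\beta}(X)=E[\ell_\beta(Y)\mid X,A=a]$, put

$$
\begin{aligned}
\gamma_\beta&=w\{\ell_\beta(Y)-\mu_{A\beta}(X)\}+\mu_{1\beta}(X)-\mu_{0\beta}(X)\\
&=\phi_\beta-E(\phi_\beta\mid X,A)+E(\phi_\beta\mid X).
\end{aligned}\tag{1}
$$

### 2.2 First-order behavior

Conditions (a)–(e) below are those of Wibisono and Wang (2026, Proposition 5).

**Proposition 1 (Asymptotic normality and efficiency).** *Under Assumption 1, suppose:*

- *(a) $\Theta$ is compact, $\beta_0$ is the unique maximizer of $\theta$, the class $\{wg_\beta:\beta\in\Theta\}$ is Glivenko–Cantelli, and $\|\hat e_k-e_0\|_\infty\to_p0$ for each $k$.*
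- *(b) Each $\hat e_k$ is independent of the observations in fold $k$.*
- *(c) For each fixed $\beta$, $\sqrt N(\hat\tau_\beta-\tau_\beta)=\mathbb G_N\gamma_\beta+o_p(1)$.*
- *(d) For each fixed $e$, the class $\{\phi_{\beta,e}:\beta\in\mathbb R^d\}$ is Donsker.*
- *(e) The map $\beta\mapsto P\phi_{\beta,e}$ is differentiable at $\beta_0$, uniformly over candidate scores $e$. Its derivative $V_e$ is nonsingular, and $V_{\hat e_k}\to_pV:=V_{e_0}$ for each $k$.*

*Then*

$$
\sqrt N(\hat\beta-\beta_0)=-V^{-1}\mathbb G_N\gamma_{\beta_0}+o_p(1)
\ \rightsquigarrow\ \mathcal N\!\left(0,\,V^{-1}P(\gamma_{\beta_0}\gamma_{\beta_0}^\top)V^{-1}\right).\tag{2}
$$

*Moreover, $-V^{-1}\gamma_{\beta_0}$ is the efficient influence function of $\beta_0$ in the nonparametric model, so $\hat\beta$ is semiparametrically efficient.*

Appendix A gives the proof. Efficiency has its usual meaning: asymptotic linearity with the influence function that lies in the tangent space and represents the pathwise derivative of the target (van der Vaart, 1998, Section 25.3).

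**Remark 1 (What is used).** We need (c) only at $\beta_0$. We need (d) only at $e_0$, and only through two basic consequences of weak convergence to a tight Gaussian process (van der Vaart and Wellner, 1996, Sections 1.5 and 2.1):

- **(D1)** The variables $\sup_\beta|\mathbb G_n\phi_\beta|$, $n\ge1$, are finite and form a tight sequence.
- **(D2)** The centered class $\{\phi_\beta-\tau_\beta\}$ is totally bounded in $L_2(P)$.

The proof applies unchanged to covariate-dependent scores $g(Y,X;\beta)$.

### 2.3 Two elementary facts

**The comparison.** A Lipschitz remainder that vanishes at each fixed point cannot displace the maximizer of a strictly concave quadratic in the limit.

**Proposition 2 (Lipschitz comparison).** *Let $V$ be symmetric and negative definite, let $B$ be an open ball centered at $0$, and let $t_n>0$ tend to zero. Consider random functions*

$$
M_n(h)=h^\top S_n+\tfrac12h^\top Vh+|h|^2q_n(t_nh)+R_n(h),\qquad h\in t_n^{-1}B,
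$$

*such that:*

- *(i) $S_n=O_p(1)$, and $q_n(b_n)\to_p0$ for every random sequence $b_n\to_p0$;*
- *(ii) $R_n$ has Lipschitz constant $L_n=O_p(1)$;*
- *(iii) $R_n(h)\to_p0$ for each fixed $h$.*

*If $h_n$ maximizes $M_n$ with probability tending to one and $t_nh_n\to_p0$, then $h_n=-V^{-1}S_n+o_p(1)$.*

Appendix B gives the proof.

**The weights.** Estimating the propensity score multiplies every $\phi_\beta$ by the same bounded function. This operation preserves (D1). For a family $f=(f_\beta)_{\beta\in B}$, write $\|\mathbb G_nf\|=\sup_{\beta\in B}|\mathbb G_nf_\beta|$.

**Proposition 3 (Bounded reweighting).** *Let $f_\beta(z)\in\mathbb R^d$ be jointly measurable, with $\sigma^2=\sup_\beta P|f_\beta|^2<\infty$. If the variables $\|\mathbb G_nf\|$ are finite and tight, then $\|\mathbb G_n(rf)\|$ is tight uniformly over $n$ and over all nonrandom measurable functions $r$ with values in $[0,1]$.*

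Appendix C gives the proof.

### 2.4 Why maximization is needed

After consistency, the estimating-equation argument uses only the identity $\hat\tau_{\hat\beta}=0$. If it were valid under (a)–(e) alone, it would apply to every consistent root. The following example rules this out.

**Proposition 4 (Consistent roots can be inefficient).** *There is a model with $d=1$ satisfying all conditions of Proposition 1 in which the variance in (2) is $1$, but a sequence $\tilde\beta$ satisfies $\Pr(\hat\tau_{\tilde\beta}=0)\to1$ and $\sqrt N(\tilde\beta-\beta_0)\rightsquigarrow\mathcal N(0,5/4)$.*

Appendix D gives the construction. Its gradient is not $L_2$-continuous at $\beta_0$. Proposition 1 still applies to the maximizer.

## 3 Discussion

The simplification lies in what must be shown about the gradient process. The estimating-equation proof needs its oscillation near $\beta_0$ to vanish, along a sequence of classes that changes with the fitted weights. Our proof needs only its supremum to stay bounded. The smallness of the remainder then comes from a variance calculation at a fixed point.

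The printed proof of Wibisono and Wang takes fewer lines than our appendices. It leaves the equicontinuity step to a citation, imports consistency, and asserts the form of the efficient influence function. Completing it requires an argument for the changing class, a continuity condition on the gradient, and a computation of the pathwise derivative. Here the changing class is handled by a tail bound, the continuity condition disappears, and the rate, the expansion and the pathwise derivative all follow from Proposition 2.

---

# Supplementary Materials

Probability spaces are taken to be complete. The gradient $\ell$ is jointly measurable, as a limit of difference quotients, so the suprema over $\beta$ below are measurable.

## A Proof of Proposition 1: Asymptotic normality and efficiency

Translate the parameter so that $\beta_0=0$. By (e), there is an open ball $B\subset\Theta$ centered at $0$ on which $\tau_\beta$ is bounded.

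**Consistency.** Since $0\le g_\beta\le1$, condition (a) and overlap give

$$
\sup_\Theta|\hat\theta-\theta|\le\max_k\|\hat w_k-w\|_\infty+\sup_\Theta|(\mathbb P_N-P)(wg_\beta)|\to_p0 .
$$

By dominated convergence, $\theta$ is continuous. Compactness and uniqueness therefore put its supremum outside any neighborhood of $0$ strictly below $\theta(0)$. Hence $\hat\beta\to_p0$.

**Calculus.** Because $|w|\ge1$, (D1) with $n=1$ shows that $\ell_\beta(Y)$ is almost surely bounded over $B$. Thus, along any segment in $B$,

$$
g_{\beta+b}-g_\beta=\int_0^1b^\top\ell_{\beta+ub}\,du.\tag{3}
$$

By (D2), the family $\{|\ell_\beta|^2:\beta\in B\}$ is uniformly integrable. By (3) and Jensen's inequality, so are the quotients $(g_{\beta+b}-g_\beta)^2/|b|^2$. Pointwise differentiability and Vitali's theorem now give

$$
P(g_{\beta+b}-g_\beta-b^\top\ell_\beta)^2=o(|b|^2)\qquad\text{for each }\beta\in B.\tag{4}
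$$

In particular, $\nabla\theta=\tau$ on $B$, and $V$ is the second derivative of $\theta$ at an interior maximum. So $\tau_0=0$, and $V$ is symmetric and negative semidefinite. Being nonsingular, it is negative definite.

Put $\delta_\beta=g_\beta-g_0-\beta^\top\ell_0$. By (3) and (e), uniformly over candidates $e$ whose weights are bounded,

$$
P(w_e\delta_\beta)=\int_0^1\beta^\top P(\phi_{u\beta,e}-\phi_{0,e})\,du
=\tfrac12\beta^\top V_e\beta+o(|\beta|^2).\tag{5}
$$

**Asymptotic normality.** The event $\|\hat e_k-e_0\|_\infty\le\eta/2$ depends only on $\hat e_k$ and has probability tending to one. We treat fold $k$ on this event, where $0<\hat w_k/w\le2$.

Let $\mathbb G^{(k)}=\sqrt{n_k}(\mathbb P^{(k)}-P)$ and $t=N^{-1/2}$. For $h\in t^{-1}B$, the definitions give the identity

$$
N\{\hat\theta(th)-\hat\theta(0)\}
=h^\top\underbrace{\sqrt N\,\hat\tau_0}_{S_N}
+\sum_kn_kP(\hat w_k\delta_{th})
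+\underbrace{\sum_k\sqrt{n_k}\,\mathbb G^{(k)}(\hat w_k\delta_{th})}_{R_N(h)} .
$$

We check the conditions of Proposition 2.

(i) By (c), $S_N=\mathbb G_N\gamma_0+o_p(1)=O_p(1)$. By (5) and $V_{\hat e_k}\to_pV$, the middle term is $\frac12h^\top Vh+|h|^2q_N(th)$ with $q_N$ as required.

(ii) By (3), $R_N$ has Lipschitz constant at most

$$
2\sum_k\sup_{\beta\in B}|\mathbb G^{(k)}(\hat w_k\ell_\beta)| .
$$

For the $k$th term, condition on $\hat e_k$. By (b), the fold remains an i.i.d. sample from $P$. Proposition 3, with $f_\beta=\phi_\beta$ and $r=\hat w_k/(2w)$, shows that the term is $O_p(1)$.

(iii) Fix $h$. Given $\hat e_k$, the $k$th term of $R_N(h)$ has mean zero and variance at most $4\eta^{-2}N\,P\delta_{th}^2$. This tends to zero by (4), so Chebyshev's inequality gives $R_N(h)\to_p0$.

Since $\hat\beta\to_p0$, Proposition 2 applies to $h_N=\sqrt N\hat\beta$ and gives the expansion in (2). By (1), $\gamma_0$ is square integrable with mean $\tau_0=0$. The central limit theorem gives the limit.

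**Efficiency.** Let $s$ be bounded with $Ps=0$. For small $t>0$, consider the submodel $dP_t=(1+ts)\,dP$, which has score $s$. Bayes' rule gives

$$
P_t(A=a\mid X)=P(A=a\mid X)\,\frac{1+tE(s\mid X,A=a)}{1+tE(s\mid X)} .
$$

The contrast under $P_t$ is therefore $\theta_t(\beta)=P\{(1+tv_t)wg_\beta\}$, where

$$
1+tv_t=\frac{(1+ts)\{1+tE(s\mid X)\}}{1+tE(s\mid X,A)} .
$$

As $t\downarrow0$, $v_t$ converges uniformly to $v=s-E(s\mid X,A)+E(s\mid X)$.

Let $\beta_t$ be any maximizer of $\theta_t$ on $\Theta$. Since $\theta_t\to\theta$ uniformly, $\beta_t\to0$. Using $\tau_0=0$, we have

$$
t^{-2}\{\theta_t(th)-\theta_t(0)\}
=h^\top P(v_t\phi_0)+t^{-2}P(w\delta_{th})+t^{-1}P(v_tw\delta_{th}).
$$

Equation (5) handles the middle term. The last term vanishes for fixed $h$ by (4). By (3), its Lipschitz constant is at most $2\|v_t\|_\infty\sup_BP|\phi_\beta|=O(1)$. Proposition 2, applied along any sequence $t\downarrow0$, gives

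$$
\beta_t/t\to-V^{-1}P(v\phi_0)=-V^{-1}P(s\gamma_0).
$$

The equality follows from (1), because conditional expectation is self-adjoint. Bounded mean-zero scores are dense in the mean-zero subspace of $L_2(P)$, which contains each coordinate of $\gamma_0$. Thus $-V^{-1}\gamma_0$ is the efficient influence function, and (2) shows that $\hat\beta$ is efficient. $\square$

## B Proof of Proposition 2: Lipschitz comparison

Put $h_n^*=-V^{-1}S_n=O_p(1)$ and $D_n=|h_n-h_n^*|$. Let $2c>0$ be the least eigenvalue of $-V$. With probability tending to one, $h_n^*\in t_n^{-1}B$ and $M_n(h_n)\ge M_n(h_n^*)$. Completing the square and using (i) turns this inequality into

$$
cD_n^2\le R_n(h_n)-R_n(h_n^*)+o_p(1)(1+D_n^2).\tag{6}
$$

By (ii), the difference of remainders is at most $L_nD_n$. Hence $D_n=O_p(1)$, and so $h_n=O_p(1)$.

For a fixed ball $C$ and a finite $\epsilon$-net $F\subset C$, conditions (ii) and (iii) give

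$$
\sup_C|R_n|\le\max_F|R_n|+\epsilon L_n=o_p(1)+\epsilon L_n .
$$

As $\epsilon$ is arbitrary, $\sup_C|R_n|\to_p0$. Since $h_n$ and $h_n^*$ are $O_p(1)$, the right side of (6) is $o_p(1)$. Therefore $D_n\to_p0$. $\square$

## C Proof of Proposition 3: Bounded reweighting

Let $\varepsilon_i$ be independent uniform signs, independent of the data, and put $T_r=\|n^{-1/2}\sum_i\varepsilon_ir(Z_i)f(Z_i)\|$. We claim that, for $x>2\sigma$,

$$
\Pr\{\|\mathbb G_n(rf)\|>3x\}\le4\Pr(T_r>x)\le8\Pr(T_1>x).\tag{7}
$$

For the first inequality, let $\mathbb G_n'$ come from an independent sample $(Z_i')$. Given a first sample with $\|\mathbb G_n(rf)\|>3x$, choose $\beta$ with $|\mathbb G_n(rf_\beta)|>3x$. By Chebyshev's inequality, $|\mathbb G_n'(rf_\beta)|\le x$ with probability at least $1/2$. The left side of (7) is thus at most $2\Pr\{\|(\mathbb G_n-\mathbb G_n')(rf)\|>2x\}$. Randomly swapping $Z_i$ with $Z_i'$ inserts the signs without changing the law. The triangle inequality then gives the bound $4\Pr(T_r>x)$.

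For the second inequality, condition on the data and relabel so that $r_i=r(Z_i)$ is nonincreasing. Put $r_{n+1}=0$ and $U_j=n^{-1/2}\sum_{i\le j}\varepsilon_if(Z_i)$. Summation by parts gives

$$
T_r=\Big\|\sum_j(r_j-r_{j+1})U_j\Big\|\le\max_j\|U_j\| .
$$

If $j$ is the first index with $\|U_j\|>x$, then at least one of $U_j\pm(U_n-U_j)$ has norm greater than $x$. These two have the same law given $\varepsilon_1,\dots,\varepsilon_j$. Summing over $j$ yields $\Pr(\max_j\|U_j\|>x)\le2\Pr(\|U_n\|>x)$. Since $\|U_n\|=T_1$, this proves (7).

Finally, condition on the signs and split the sample by sign. Let $\mathbb G^+$ and $\mathbb G^-$ be the empirical processes of the two parts, taken as zero for an empty part. Then

$$
T_1\le\|\mathbb G^+f\|+\|\mathbb G^-f\|+\sigma\Big|n^{-1/2}\sum_i\varepsilon_i\Big| .
$$

The first two terms are tight by hypothesis, uniformly over the sizes of the parts. The third has second moment $\sigma^2$. So $T_1$ is tight uniformly in $n$, and (7) completes the proof. $\square$

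## D Proof of Proposition 4: Consistent roots can be inefficient

**The model.** Take no covariates, $\hat e=e_0=1/2$, and $\Theta=[-1,1]$. Let $U$ and $W$ be independent uniform signs, independent of $A$, and set $Y(a)=(2a-1)(1,U,W)$.

Let $\kappa(\beta)=\beta^2\sin(1/\beta)$, with $\kappa(0)=0$. Choose a smooth cutoff $0\le\chi\le1$ that equals one near $\Theta$ and vanishes outside $[-2,2]$. For $y\in\{-1,1\}^3$, define

$$
g(y;\beta)=\frac12+\frac{\chi(\beta)}{20}\Big\{-\frac{y_1\beta^2}{2}+y_2\beta+y_3\kappa(\beta)\Big\}.
$$

This score lies in $[0,1]$ and is differentiable in $\beta$ with bounded derivative. On $\Theta$,

$$
\theta(\beta)=-\frac{\beta^2}{20},\qquad
\phi_\beta=\frac{-\beta+U+W\kappa'(\beta)}{10},\qquad
P\phi_{\beta,e}=-\frac{\beta}{40e(1-e)} .
$$

Bounded classes on a finite sample space are Glivenko–Cantelli and Donsker. Hence (a), (b), (d) and (e) hold, with $\beta_0=0$ and $V=-1/10$. Since $\mu_{1\beta}=-\mu_{0\beta}$, equation (1) gives $\gamma_\beta=\phi_\beta$, so (c) holds with no remainder. The influence function $-V^{-1}\gamma_0=U$ has variance one.

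**The root.** Writing bars for sample means, we have $10\hat\tau_\beta=-\beta+\bar U+\bar W\kappa'(\beta)$. Put $b=\bar U+\bar W/2$. With probability tending to one, $b$ lies between consecutive points of the form $1/(j\pi)$, with $j$ a nonzero integer. Their distance is $O(b^2)=O_p(N^{-1})$.

On the interval between them, $\kappa'$ is continuous, and it takes the values $1$ and $-1$ at the endpoints. The endpoint values of $10\hat\tau$ are therefore

$$
\tfrac12\bar W+O_p(N^{-1})\qquad\text{and}\qquad-\tfrac32\bar W+O_p(N^{-1}).
$$

Because $\sqrt N\bar W\rightsquigarrow\mathcal N(0,1)$, these have opposite signs with probability tending to one. On that event, let $\tilde\beta$ be the least root in the interval, and otherwise set $\tilde\beta=0$. Then

$$
\sqrt N\tilde\beta=\sqrt N(\bar U+\bar W/2)+o_p(1)\rightsquigarrow\mathcal N(0,5/4).\qquad\square
$$
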